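\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Strategy-Proofness, Efficiency, and the Limits of Equal Treatment in Probabilistic Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We ask how much equal treatment of equals (ETE) a strategy-proof and ordinally efficient mechanism can provide when agents count as equals only if they belong to the same public category and report the same strict preference. We give exact answers for two standard models with at least three object types. With unit demand and unit capacities, such a mechanism exists if and only if at most one category has several members and that category has at most three. With unrestricted preferences over bundles and no limit on individual demand, the same holds with two in place of three. In particular, two disjoint pairs of equals already produce the impossibility of Bogomolnaia and Moulin. We then show that in the bundle model, no strategy-proof and ex-post efficient mechanism is ordinally dominated by another strategy-proof mechanism. Hence random serial dictatorship, run over all agents or category by category, is constrained efficient in that model, although it is known not to be under unit demand with an outside option.

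\newpage

\section{Introduction}

This paper studies whether a probabilistic assignment mechanism can be strategy-proof without giving up either ordinal efficiency (OE) or equal treatment of equals (ETE). If any two agents with the same preference order are equals, it cannot: Bogomolnaia and Moulin (2001) prove this for four or more agents with unit demand.

Okumura (2025) argues that this notion of equals is too broad. Affirmative action, for instance, deliberately distinguishes between agents who have the same preferences. He therefore lets equality depend on other characteristics as well. In a general multi-unit model, he constructs assignments that satisfy OE and the extended ETE. He also shows that the mechanism obtained from his construction is manipulable, and he closes by discussing how finely agents ought to be classified.

The extended notion reopens the question of incentives. Suppose that each agent belongs to a publicly known \emph{category}, and that ETE is required only between members of one category who report the same preference. If every agent forms her own category, serial dictatorship has all three properties. If all agents form one category, the classical impossibility applies. The classifications used in practice lie in between. Random serial dictatorship (RSD) is OE for three agents with unit demand, so one might hope that the three properties are compatible whenever all categories are small.

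Our first main result (Theorem 1) identifies the classifications for which they are compatible, in two models with at least three object types. In a \emph{house market}, agents have unit demand, objects have unit capacity, and there may or may not be an outside option. There, the three properties are compatible if and only if at most one category has several members and it has at most three. In a \emph{bundle market}, an agent can receive any part of the supply and may rank the bundles in any strict order. There, the one exceptional category can have only two members. Thus, however many agents there are, requiring ETE for just two disjoint pairs is already too much.

The obstacle is that separate lotteries cannot be coordinated. Suppose that each of two pairs competes for an object of its own, and that one member of each pair would take a common third object if she lost. OE requires the two lotteries to be coordinated so that exactly one of these two agents loses. We show that every strategy-proof and ex-post efficient mechanism satisfies an identity that rules this out: averaged over the identities of the two agents, both win with probability exactly $1/4$. The identity uses no fairness axiom. It therefore also settles a much weaker requirement, namely that neither of two agents with the same preference be worse off than the other with certainty. With enough objects, the pairs that can be given this guarantee must form a star or a triangle, and every star and triangle is attainable (Theorem 2).

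Since OE is almost always out of reach, we next ask what the best strategy-proof mechanisms are. Our second main result (Theorem 3) is that in a bundle market, a strategy-proof and ex-post efficient mechanism is never ordinally dominated by another strategy-proof mechanism. No fairness or regularity condition is imposed on either mechanism. In particular, RSD cannot be improved upon without losing strategy-proofness. The same holds for the mechanism that serves the categories in a fixed order and runs RSD within each. This contrasts with house markets with an outside option, where Erdil (2014) constructs a strategy-proof improvement on RSD.

\section{Related Literature}

The conflict among incentives, efficiency and ETE goes back to Zhou (1990) for cardinal mechanisms and to Bogomolnaia and Moulin (2001) for ordinal ones. Martini (2016) weakens OE to non-wastefulness when there is an outside option, and Nesterov (2017) proves impossibilities for other fairness axioms. These theorems impose fairness on all agents. We keep OE and strategy-proofness and determine on which agents fairness can be imposed.

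The closest result on the negative side is due to Basteck and Ehlers (2026, Theorem 2). They show that a strategy-proof and ex-post efficient mechanism satisfying ETE for all agents must sometimes waste an object with probability at least $1/4$, a bound that RSD attains. Our Lemma 3 gives the same bound when ETE is imposed on two pairs only, and it applies to markets without an outside option as well.

On the positive side, Bogomolnaia and Moulin (2001) show that RSD is OE with three agents and three objects. Harless and Phan (2022) show that randomizing over three adjacent positions of a priority list preserves OE. Our Proposition 2 is a version of their result with capacities, and we prove it only for completeness. Heo, Manjunath and Alva (2026) characterize the strategy-proof mechanisms that satisfy a stronger efficiency notion together with non-bossiness, neutrality and bounded invariance. These mechanisms randomize between two agents at a time. We use none of their three regularity conditions.

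For multi-unit demand, Kojima (2009) and Aziz and Kasajima (2017) prove impossibilities when preferences are defined over objects. Chatterji and Liu (2020) study bundles without free disposal. We follow Okumura (2025) in using lotteries over feasible pure assignments and stochastic dominance over bundles. P\'{a}pai (2001) shows that the deterministic, non-bossy, strategy-proof and efficient mechanisms for bundles are the sequential dictatorships. Budish and Cantillon (2012) document the poor ex-ante performance of RSD in course allocation.

Whether RSD can be improved upon by a strategy-proof mechanism is a question of Zhou (1990). Under unit demand, Erdil (2014) gives such an improvement when there is an outside option; see also the recent preprint arXiv:2612.20677. Basteck and Ehlers (2025) rule out improvements that satisfy bounded invariance when all objects are acceptable. Erdil (2014), Alva and Manjunath (2019) and Zhang (2023) show that a strategy-proof improvement must make the outside option less likely for someone. This does not settle the question for bundle markets, because RSD leaves room for exactly such a change.

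Our proof of Theorem 3 borrows the truncation of preferences from this literature, where it appears already in Abdulkadiro\u{g}lu, Pathak and Roth (2009). Like Basteck and Ehlers (2025), we change one agent's report at a time while preserving an improvement. The additional ingredients are the weighting of objects and an induction over monotone preferences.

\section{Model}

Let $A$ be a finite set of agents and $O$ a finite set of object types. A \textbf{bundle} is an element of a finite set $X\subseteq \mathbb{Z}_{+}^{O}$. We write $\mathbf{0}$ for the empty bundle and $o$ for one copy of $o\in O$. A \textbf{pure assignment} $y=(y_{a})_{a\in A}$ gives each agent a bundle, and $Y\neq \emptyset$ is the set of feasible ones. Given capacities $q=(q_{o})_{o\in O}\in \mathbb{Z}_{++}^{O}$, we consider the following sets $X$, where in each case $Y=\{y\in X^{A}\mid \sum_{a}y_{a}\leq q\}$.

\begin{description}
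\item[Simple-constraint case.] Either $X=O\cup \{\mathbf{0}\}$ (there is an \textbf{outside option}), or $X=O$ and $\sum_{o}q_{o}\geq |A|$. If $q_{o}=1$ for all $o$, we speak of a \textbf{house market}.

\item[Bundle market.] $X=\{x\in \mathbb{Z}_{+}^{O}\mid x\leq q\}$.
\end{description}

Each agent $a$ has a strict linear order $\succ _{a}$ on $X$, and every such order is admissible. We write $x\succsim _{a}x'$ if $x\succ _{a}x'$ or $x=x'$. An \textbf{upper set} of $\succ _{a}$ is a set of bundles that are all ranked above those outside it. A pure assignment is \textbf{efficient} if no element of $Y$ Pareto dominates it.

An \textbf{assignment} is a lottery $\sigma$ over $Y$. Let $\sigma _{a}(U)$ be the probability that $a$ receives a bundle in $U\subseteq X$. We say that $\sigma'$ \textbf{weakly dominates} $\sigma$ if $\sigma'_{a}(U)\geq \sigma _{a}(U)$ for every $a$ and every upper set $U$ of $\succ _{a}$. It \textbf{ordinally dominates} $\sigma$ if one of these inequalities is also strict. An assignment is \textbf{ordinally efficient (OE)} if no assignment ordinally dominates it. It is \textbf{ex-post efficient (EE)} if every pure assignment in its support is efficient. OE implies EE.

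A \textbf{mechanism} $f$ maps each profile $\succ =(\succ _{a})_{a\in A}$ to an assignment. It is OE (EE) if its outcome always is. It is \textbf{strategy-proof} if
\begin{equation*}
f(\succ )_{a}(U)\geq f(\succ'_{a},\succ _{-a})_{a}(U)
\end{equation*}
for all $\succ$, $a$, $\succ'_{a}$ and all upper sets $U$ of $\succ _{a}$. Applying this inequality in both directions gives a standard fact.

\begin{lemma}
If $f$ is strategy-proof and $U$ is an upper set of both $\succ _{a}$ and $\succ'_{a}$, then $f(\succ )_{a}(U)=f(\succ'_{a},\succ _{-a})_{a}(U)$.
\end{lemma}

The agents are partitioned into \textbf{categories}, which do not depend on their reports. Two agents are \textbf{equals} at a profile if they belong to the same category and report the same preference. A mechanism satisfies \textbf{ETE} if equals always receive the same distribution over bundles. As in Okumura (2025), exchanging the bundles of two members of a category is assumed to preserve feasibility. In the markets defined above, this holds for any two agents.

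A \textbf{priority list} $\alpha$ is an ordering of $A$. Under \textbf{serial dictatorship} with $\alpha$, each agent in turn receives her best bundle among those that, together with the bundles of her predecessors, can be completed to an element of $Y$. Any fixed lottery over priority lists gives a strategy-proof and EE mechanism. The uniform lottery gives RSD. If the lottery is invariant under exchanging any two members of a category, then the mechanism satisfies ETE.

\section{Equal Treatment and Ordinal Efficiency}

We have the following result.

\begin{theorem}
Suppose that $|O|\geq 3$.
\begin{enumerate}
\item In a house market, with or without an outside option, a strategy-proof mechanism satisfying OE and ETE exists if and only if at most one category has more than one member and no category has more than three.

\item In a bundle market, such a mechanism exists if and only if at most one category has more than one member and no category has more than two.
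\end{enumerate}
Moreover, the first condition is sufficient in the simple-constraint case with any capacities, and the second is sufficient for any feasible set $Y$.
\end{theorem}

Bundle markets satisfy the general upper bounds constraint of Okumura (2025), that is, $Y$ is closed downward. Hence the second condition describes exactly the classifications that work under all general upper bounds. Likewise, the first describes those that work throughout the simple-constraint case.

Section 4.1 proves sufficiency, and Sections 4.2 and 4.3 prove necessity.

\subsection{Existence results}

We begin with lotteries over two priority lists. Only the case $k=1$ of part (a) is needed for Theorem 1; the rest is used in Section 4.4.

\begin{proposition}
Let $Y$ be arbitrary, and let $\alpha ,\alpha'$ have one of the following forms, where $\beta$ lists the remaining agents:
\begin{description}
\item[(a)] $\alpha =(a_{0},a_{1},\ldots ,a_{k},\beta )$ and $\alpha'=(a_{1},\ldots ,a_{k},a_{0},\beta )$;

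\item[(b)] $\alpha =(a_{1},a_{2},a_{3},\beta )$ and $\alpha'=(a_{3},a_{2},a_{1},\beta )$.
\end{description}
Then serial dictatorship with $\alpha$ or $\alpha'$, each with probability $1/2$, is OE.
\end{proposition}

\textbf{Proof.} Let $y$ and $y'$ be the outcomes of $\alpha$ and $\alpha'$, and let $\sigma$ weakly dominate their equal mixture. We show that $\sigma$ is this mixture. If $y=y'$, this follows from the efficiency of $y$.

We use the following observation. Suppose that the support of $\sigma$ is partitioned into events $E$ and $E'$ of probability $1/2$ each. If agent $a$ receives nothing better than $y_{a}$ on $E$ and nothing better than $y'_{a}$ on $E'$, then weak dominance forces her to receive exactly $y_{a}$ on $E$ and $y'_{a}$ on $E'$. The bound on $E$ holds as soon as her predecessors in $\alpha$ are known to receive their bundles of $y$ on $E$. The same is true of $E'$, $\alpha'$ and $y'$.

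(a) If $y'_{a_{0}}=y_{a_{0}}$, then $y=y'$. Otherwise there is a least $j\in \{1,\ldots ,k\}$ with $y_{a_{j}}\neq y'_{a_{j}}$. By induction on $l<j$, agent $a_{l}$ receives $y'_{a_{l}}$ with probability one: she cannot receive less by weak dominance, and cannot receive more by the definition of $y'$. Hence $a_{j}$ never receives more than $y'_{a_{j}}$, which she prefers to $y_{a_{j}}$.

Let $E$ be the event that $a_{0}$ receives $y_{a_{0}}$, and $E'$ the event that $a_{j}$ receives $y'_{a_{j}}$. Each has probability at least $1/2$ by weak dominance, and they are disjoint by the definition of $y$. We now apply the observation to $a_{j},\ldots ,a_{k},a_{0}$ and the agents in $\beta$, in this order.

(b) If $y'_{a_{1}}=y_{a_{1}}$, then $a_{1}$ receives this bundle with probability one. After restricting $Y$ accordingly, we apply (a) to $a_{2}$ and $a_{3}$. The case $y_{a_{3}}=y'_{a_{3}}$ is symmetric.

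Otherwise, let $E$ be the event that $a_{1}$ receives $y_{a_{1}}$, and $E'$ the event that $a_{3}$ receives $y'_{a_{3}}$. Each has probability at least $1/2$. On $E\cap E'$, agent $a_{2}$ receives a bundle strictly worse than $y_{a_{2}}$: a better one is infeasible, and $y_{a_{2}}$ itself would imply $y_{a_{3}}=y'_{a_{3}}$. Symmetrically, her bundle is strictly worse than $y'_{a_{2}}$. Weak dominance thus makes $E$ and $E'$ disjoint. We apply the observation to $a_{2},a_{3},a_{1}$ and the agents in $\beta$. \textbf{Q.E.D.}\newline

\begin{proposition}
In the simple-constraint case, serial dictatorship is OE when all but three agents come first in a fixed order and the last three are ordered uniformly at random.
\end{proposition}

\textbf{Proof.} As in the preceding proof, a weakly dominating assignment must give the leading agents their bundles with probability one. We may therefore consider the last three agents alone, with the remaining objects and capacities. We treat an outside option as an object with capacity three. If the three agents can all receive their best objects, every list gives them these.

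Otherwise, some object $o$ is ranked first by more agents than its capacity. Under every list, $o$ is exhausted. It goes only to agents who rank it first, because at least two agents do so, and neither of them takes anything else while $o$ is available.

Let $e_{a}$ be the best object of $a$ other than $o$. At most two agents do not receive $o$. Each of them receives her $e_{a}$, unless there are two of them and they have the same $e_{a}$, with capacity one. In that case the later agent receives her next best object other than $o$.

At most one object $e$ has capacity one and equals $e_{a}$ for two or more agents. Set $\pi (o)=2$, set $\pi (e)=1$ if such an $e$ exists and $o$ has capacity one, and set $\pi =0$ elsewhere. Every object with $\pi >0$ is exhausted under every list, so the mechanism maximizes the expected total of $\pi$ over all assignments. Moreover, if an agent receives $x$ under some list and prefers $z$ to $x$, then $\pi (z)>\pi (x)$. An ordinal improvement moves each agent's probability from objects she receives to objects she prefers. It would therefore raise the expected total of $\pi$, which is impossible. \textbf{Q.E.D.}\newline

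If all categories are singletons, we use serial dictatorship. If the only other category has two members, we use Proposition 1(a) with $k=1$. If it has three members, in the simple-constraint case, we use Proposition 2. This proves the sufficiency statements in Theorem 1.

\subsection{Two pairs of equals}

Let $P=\{1,2\}$ and $Q=\{3,4\}$ be disjoint pairs of agents in a house market or a bundle market. We call the two members of a pair \textbf{partners}. The following example shows the difficulty.

\subsubsection*{Example 1}

There are three objects $s,t,u$ and an outside option. Let
\begin{equation*}
\succ _{1}:s,u,\mathbf{0};\qquad \succ _{2}:s,\mathbf{0};\qquad \succ _{3}:t,u,\mathbf{0};\qquad \succ _{4}:t,\mathbf{0}.
\end{equation*}
Suppose that a fair coin decides who in $P$ receives $s$, and another decides who in $Q$ receives $t$. If the coins are independent, then $u$ is wasted with probability $1/4$, and with probability $1/4$ agents $1$ and $3$ both need it. If instead $1$ wins exactly when $3$ loses, both are better off and nobody is harmed. There are four profiles of this form, according to which member of each pair accepts $u$. We show that a strategy-proof mechanism cannot coordinate the coins at all four.\newline

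Fix a set of bundles $K=\{s,t\}\cup C$, where $|C|\geq 2$ and $s,t\notin C$. Each element of $K$ is the entire supply of a different object type, except that $C$ may contain $\mathbf{0}$. In a house market, the nonzero elements are simply objects. Fix $u\in C\setminus \{\mathbf{0}\}$. The \textbf{home object} of a member of $P$ is $s$, and that of a member of $Q$ is $t$.

A \textbf{test preference} of an agent with home object $h$ ranks $C\cup \{h\}$ first, then the home object of the other pair, and then all remaining bundles. Within $C\cup \{h\}$, it ranks $h$ above every element of $C\setminus \{u\}$. For each of the four agents we fix three test preferences, whose orders on $C\cup \{h\}$ have the forms
\begin{equation*}
F:h,u,\ldots \qquad\qquad T:u,h,\ldots \qquad\qquad L:h,\ldots ,u.
\end{equation*}
An agent who reports $F$ or $T$ is called \textbf{keen}. For $i\in P$ and $j\in Q$, let $\succ ^{ij}$ be the profile at which $i$ and $j$ report $F$ and their partners report $L$.

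The other agents have fixed preferences, chosen so that the following holds.

\begin{description}
\item[Condition ($\ast$)] Whenever agents $1,\ldots ,4$ report test preferences, every efficient pure assignment gives each of them an element of $K$, and gives no other agent any copy of an object type used in $K$.
\end{description}

This condition holds if each other agent ranks first either $\mathbf{0}$ or an object of her own that is not used in $K$. Indeed, take any pure assignment. Give the other agents their first choices, let those of the four who hold an element of $K$ keep it, and give the rest unused elements of $K$. This is feasible since $|K|\geq 4$, and it is a Pareto improvement unless nothing changes.

\begin{lemma}
Suppose that agents $1,\ldots ,4$ report test preferences and that $y$ is efficient.
\begin{description}
\item[(a)] A member of $P$ receives $s$, a member of $Q$ receives $t$, and their partners receive elements of $C$.

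\item[(b)] If each of the four reports $F$, $T$ or $L$, and someone reports $T$, then $u$ goes to a keen agent.

\item[(c)] If an agent reports $T$ and her partner reports $F$, then the partner does not receive $u$.

\item[(d)] At $\succ ^{ij}$, the object $u$ goes to a keen agent if and only if $i$ and $j$ do not both receive their home objects.
\end{description}
\end{lemma}

\textbf{Proof.} (a) Suppose that no member of $P$ receives $s$. At most one of them holds $u$, so one of them prefers $s$ to her bundle. She can take $s$ if it is unassigned. Otherwise it is held by a member of $Q$, who ranks it last in $K$, and both gain by exchanging. The same argument applies to $t$.

(b) Let $k$ report $T$, and suppose that no keen agent holds $u$. Since $k$ could take $u$ if it were unassigned, it is held by an agent $l$ who reports $L$. If $k$ holds an element of $C$, then $k$ and $l$ gain by exchanging. Otherwise $k$ holds her home object, and her partner $k'$ holds an element of $C$. If $k'=l$, they again gain by exchanging. If $k'\neq l$, then all three gain when $k$ takes $u$, $k'$ takes the home object, and $l$ takes the bundle of $k'$.

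(c) If the partner received $u$, the agent would hold the home object by (a), and both would gain by exchanging.

(d) The ``only if'' part is clear. Suppose that one of $i$ and $j$ holds an element of $C$ and that neither holds $u$. Then she can take $u$ if it is unassigned, and otherwise exchange with its holder, who reports $L$. \textbf{Q.E.D.}\newline

Let $\omega _{ij}$ be the probability that $i$ and $j$ both receive their home objects under $f(\succ ^{ij})$. The next lemma is the key step.

\begin{lemma}
If $f$ is strategy-proof and EE, then $\omega _{13}+\omega _{14}+\omega _{23}+\omega _{24}=1$.
\end{lemma}

\textbf{Proof.} A state $r$ of a pair lists the reports of its two members. Let $W(r,r')$ be the probability that $u$ goes to a keen member of $P$ when $P$ is in state $r$ and $Q$ is in state $r'$. Let $V(r,r')$ be the corresponding probability for $Q$.

Fix $r'$ and omit it from the notation. For $i\in P$, let $\tau _{i}(\theta )$ be the probability that $i$ receives $s$ or $u$ when she is keen and her partner reports $\theta$. By Lemma 1, it does not matter whether $i$ reports $F$ or $T$. Since $s$ always goes to $P$,
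\begin{equation}
\tau _{1}(T)+\tau _{2}(T)=1+W(TT).  \label{e1}
\end{equation}
By Lemma 1, agent $2$ receives $s$ with the same probability in states $TL$ and $TF$. By Lemma 2(c), this probability is $\tau _{2}(T)$. Hence, and by symmetry,
\begin{equation}
\tau _{1}(L)+\tau _{2}(T)=1+W(TL),\qquad \tau _{1}(T)+\tau _{2}(L)=1+W(LT).  \label{e2}
\end{equation}
Let $p$ be the probability that agent $1$ receives $s$ in state $LL$. By Lemma 1, she receives it with probability $p$ in state $FL$, and agent $2$ receives it with probability $1-p$ in state $LF$. Therefore,
\begin{equation}
\tau _{1}(L)+\tau _{2}(L)=1+W(FL)+W(LF).  \label{e3}
\end{equation}
The left-hand sides of (\ref{e1}) and (\ref{e3}) have the same sum as the two left-hand sides in (\ref{e2}). Thus
\begin{equation*}
W(FL)+W(LF)+W(TT)-W(TL)-W(LT)=0.
\end{equation*}

Define $c(FL)=c(LF)=c(TT)=1$ and $c(TL)=c(LT)=-1$, and let all sums range over these five states. We have shown that $\sum_{r}c(r)W(r,r')=0$ for every $r'$. Symmetrically, $\sum_{r'}c(r')V(r,r')=0$ for every $r$. Since $\sum_{r}c(r)=1$,
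\begin{equation*}
\sum_{r}\sum_{r'}c(r)c(r')\left[ 1-W(r,r')-V(r,r')\right] =1.
\end{equation*}
The bracket is the probability that $u$ does not go to a keen agent. By Lemma 2(b), it is zero whenever someone reports $T$. The four remaining profiles are the $\succ ^{ij}$. Each has coefficient one, and by Lemma 2(d) its bracket is $\omega _{ij}$. \textbf{Q.E.D.}\newline

\begin{lemma}
If $f$ is OE, then $\omega _{ij}=\max \{p_{i}+p_{j}-1,0\}$, where $p_{i}$ and $p_{j}$ are the probabilities that $i$ and $j$ receive their home objects under $f(\succ ^{ij})$.
\end{lemma}

\textbf{Proof.} The probability that both receive their home objects, minus the probability that neither does, is $p_{i}+p_{j}-1$. It suffices to show that these two probabilities are not both positive.

Suppose that the support contains $y$, in which both receive their home objects, and $y'$, in which neither does. Let $i'$ and $j'$ be their partners. For $l\in \{i',j'\}$, choose $x_{l}\in C\setminus \{u\}$ with $x_{l}\succsim _{l}y_{l}$. This is possible because $y_{l}\in C$ and $l$ ranks $u$ last in $C$. Define $z$ and $z'$ by
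\begin{equation*}
\begin{array}{c|cccc}
& i & i' & j & j' \\ \hline
z & s & x_{i'} & u & t \\
z' & u & s & t & x_{j'}
\end{array}
\end{equation*}
and give the other agents their bundles of $y$ in $z$ and their bundles of $y'$ in $z'$. Both are feasible by ($\ast$). Replace a small equal probability of $y$ and $y'$ by the same probability of $z$ and $z'$. Nobody is worse off, and an agent in $\{i,j\}$ who does not receive $u$ in $y'$ is strictly better off. This contradicts OE. \textbf{Q.E.D.}\newline

We also note a consequence of Lemmas 1 and 2(a). As long as both members of a pair report test preferences with the home object first, neither can change her own probability of receiving it. Since the two probabilities sum to one, neither can change her partner's. Thus, \emph{the division of a home object does not depend on which such preferences its pair reports.} In particular, if $f$ satisfies ETE and the partners belong to the same category, each receives the home object with probability $1/2$.

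\begin{proposition}
In a house market or a bundle market with $|O|\geq 3$, suppose that there are two disjoint pairs of agents, each contained in a category. Then no strategy-proof mechanism satisfies OE and ETE.
\end{proposition}

\textbf{Proof.} If $\mathbf{0}\in X$, take $C=\{u,\mathbf{0}\}$ and let the other agents rank $\mathbf{0}$ first. Otherwise $|O|\geq |A|\geq 4$, so we can let $C$ consist of two objects and give each other agent an object of her own. In both cases ($\ast$) holds. By ETE, $p_{i}=p_{j}=1/2$ at every $\succ ^{ij}$. Lemma 4 then gives $\omega _{ij}=0$ for all $i$ and $j$, contradicting Lemma 3. \textbf{Q.E.D.}\newline

Two such pairs exist exactly when two categories have several members or one has at least four. Part 1 of Theorem 1 follows. Lemma 3 also shows that the inefficiency grows in proportion to the number of pairs.

\begin{corollary}
Consider a house market with an outside option, $3k$ objects, and $2k$ disjoint pairs of agents, each contained in a category. Let $f$ be strategy-proof and satisfy EE and ETE. At some profile, $f$ leaves at least $k/4$ objects unassigned in expectation, although an assignment that ordinally dominates its outcome assigns all objects.
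\end{corollary}

\textbf{Proof.} Form $k$ blocks, each with two pairs, three objects $s,t,u$, and $C=\{u,\mathbf{0}\}$. Agents outside the blocks rank $\mathbf{0}$ first. Every agent ranks the objects of other blocks below $\mathbf{0}$, so ($\ast$) holds for each block, whatever test preferences the other blocks report.

Choose $(i,j)$ uniformly and independently in each block. By Lemma 3, the object $u$ of each block is unassigned with average probability $1/4$. Hence some profile has expected waste at least $k/4$. At that profile, every home object is divided equally. In each block, use the equal mixture of $z$ and $z'$ from Lemma 4 with $x_{i'}=x_{j'}=\mathbf{0}$. This assigns all objects and ordinally dominates the outcome of $f$. \textbf{Q.E.D.}

\subsection{Three equals with multi-unit demand}

The following proposition completes the proof of Theorem 1.

\begin{proposition}
In a bundle market with $|O|\geq 3$, if some category has at least three members, then no strategy-proof mechanism satisfies OE and ETE.
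\end{proposition}

\textbf{Proof.} Suppose that such a mechanism exists. Let $1,2,3$ belong to one category, and let all other agents rank $\mathbf{0}$ first. Let $s,t,u$ be the entire supplies of three object types. Call $s$ and $s+u$ the $s$-bundles, and $t$ and $t+u$ the $t$-bundles.

We use four preferences, labeled $00,01,10,11$. Each ranks the two $s$-bundles first, then the two $t$-bundles, then $\mathbf{0}$, and then the rest. The first digit is $1$ if $s+u$ is preferred to $s$. The second digit is $1$ if $t+u$ is preferred to $t$.

In an efficient pure assignment, nobody receives a bundle worse than $\mathbf{0}$. One of the three agents receives an $s$-bundle and another a $t$-bundle, since otherwise $s$ or $t$ could be given to one of them who has nothing.

By Lemma 1, an agent's probability of receiving an $s$-bundle does not depend on which of the four preferences she reports. By ETE, it is $1/3$ when all three reports agree. When two reports agree, the third agent therefore still has probability $1/3$, and by ETE so do the other two. At any profile, an agent can copy another's report without changing her probability, so it is always $1/3$. The same argument applies to $t$-bundles.

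Now consider the following two profiles. For each we list three pure assignments.
\begin{equation*}
\begin{array}{ccc}
10 & 11 & 00 \\ \hline
s+u & \mathbf{0} & t \\
t & s+u & \mathbf{0} \\
\mathbf{0} & t+u & s
\end{array}
\qquad \qquad
\begin{array}{ccc}
01 & 11 & 00 \\ \hline
\mathbf{0} & s+u & t \\
s & t+u & \mathbf{0} \\
t+u & \mathbf{0} & s
\end{array}
\end{equation*}
In each case, the uniform lottery over the rows gives every agent her better $s$-bundle and her better $t$-bundle with probability $1/3$ each. It thus weakly dominates the outcome of the mechanism, and by OE it gives the same individual distributions.

Hence agent $1$ receives $s+u$ with probability $1/3$ at $(10,11,00)$, and $t+u$ with probability $1/3$ at $(01,11,00)$. The preference $11$ has the same first choice as $10$. It has the same upper sets of sizes two and three as $01$. By Lemma 1, at $(11,11,00)$ agent $1$ receives each of $s+u$ and $t+u$ with probability $1/3$. By ETE, so does agent $2$. Then $u$ is assigned with total probability $4/3$, a contradiction. \textbf{Q.E.D.}

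\begin{remark}
With unit capacities, Propositions 3 and 4 use only bundles of at most two objects. Part 2 of Theorem 1 therefore remains true if individual demand is limited to any number $d\geq 2$ of objects.
\end{remark}

\subsection{A weaker fairness requirement}

One may suspect that the difficulty comes from insisting on exactly equal chances. We say that a mechanism \textbf{protects} a pair $\{a,b\}$ if, whenever $a$ and $b$ report the same preference, each of them receives with positive probability a bundle at least as good as the other's. A mechanism satisfying ETE protects every pair within a category. Protection is much weaker, since the probability may be arbitrarily small.

\begin{theorem}
Consider a house market or a bundle market with $|O|\geq 5$. If $\mathbf{0}\notin X$, assume also that $|O|\geq |A|+1$. Let $\Gamma$ be a set of pairs of agents. A strategy-proof and OE mechanism that protects every pair in $\Gamma$ exists if and only if $\Gamma$ contains no two disjoint pairs.
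\end{theorem}

\textbf{Proof.} If $\Gamma$ contains no two disjoint pairs, then either all its pairs contain one agent $a_{0}$, or they all lie within a set $\{a_{1},a_{2},a_{3}\}$. Use Proposition 1(a) with $k=|A|-1$ in the first case, and Proposition 1(b) in the second. Each member of a pair in $\Gamma$ precedes the other in one of the two lists. Under that list she does not prefer the other's bundle, since she could have taken it.

Conversely, suppose that a strategy-proof and OE mechanism protects $P=\{1,2\}$ and $Q=\{3,4\}$. Let $C$ consist of three nonzero elements. The assumption on $|O|$ allows us to secure ($\ast$).

For each of the four agents, we identify an order on $C$ with a test preference that has her home object first. A state of a pair is now a pair of such orders. As noted after Lemma 4, the probability that $1$ receives $s$ depends only on the state $r'$ of $Q$; denote it by $\phi (r')$. Likewise, let $\psi (r)$ be the probability that $3$ receives $t$ when $P$ is in state $r$. By protection, $0<\phi <1$ and $0<\psi <1$.

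For $u\in C$, let $S_{u}^{+}$ be the set of states in which the first member ranks $u$ first in $C$ and the second ranks it last. Let $S_{u}^{-}$ be the set of states with these roles reversed. Choose any $r_{1},r_{3}\in S_{u}^{+}$ and $r_{2},r_{4}\in S_{u}^{-}$. These states specify preferences $F$ and $L$ for each agent, with $\succ ^{ij}=(r_{i},r_{j})$. By Lemmas 3 and 4, the positive parts of the four numbers
\begin{align*}
D_{13}& =\phi (r_{3})+\psi (r_{1})-1, & D_{14}& =\phi (r_{4})-\psi (r_{1}), \\
D_{23}& =\psi (r_{2})-\phi (r_{3}), & D_{24}& =1-\phi (r_{4})-\psi (r_{2})
\end{align*}
sum to one.

The four numbers themselves sum to zero, and each has absolute value less than one. Hence exactly two of them are positive. The sum of two that share an index is $\pm (\phi (r_{3})+\phi (r_{4})-1)$ or $\pm (\psi (r_{1})+\psi (r_{2})-1)$, which is less than one. The positive ones are therefore $D_{13},D_{24}$ or $D_{14},D_{23}$, and so
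\begin{equation}
\phi (r_{3})-\phi (r_{4})+\psi (r_{1})-\psi (r_{2})\in \{-1,1\}.  \label{e4}
\end{equation}
Changing one of the four states changes this expression by less than one, and hence not at all. Thus $\phi$ and $\psi$ are constant on $S_{u}^{+}$ and on $S_{u}^{-}$, for every $u\in C$.

Write $C=\{u,v,w\}$. The state with orders $(u,w,v)$ and $(v,w,u)$ belongs to both $S_{u}^{+}$ and $S_{v}^{-}$. In the same way, $S_{v}^{-}$ meets $S_{w}^{+}$, and $S_{w}^{+}$ meets $S_{u}^{-}$. Hence each of $\phi$ and $\psi$ takes the same value on $S_{u}^{+}$ as on $S_{u}^{-}$. The expression in (\ref{e4}) is then zero, a contradiction. \textbf{Q.E.D.}

\section{Constrained Efficiency}

We now turn to the efficiency that remains attainable. A mechanism $g$ \textbf{dominates} a mechanism $f$ if $g(\succ )$ weakly dominates $f(\succ )$ at every profile and ordinally dominates it at some profile.

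\begin{theorem}
In a bundle market, with any numbers of agents and object types and any capacities, no strategy-proof and EE mechanism is dominated by a strategy-proof mechanism.
\end{theorem}

The idea is to give the objects weights. If one agent always prefers more to less, then $f$ assigns the whole supply, so $g$ cannot assign more weight in total. On the other hand, an agent who gains from $g$ can change her report so that her gain consists in receiving more weight.

\textbf{Proof.} Let $f$ be strategy-proof and EE, and let $g$ be a strategy-proof mechanism whose outcome weakly dominates that of $f$ at every profile. For $U\subseteq X$, define the \textbf{gain}
\begin{equation*}
G_{a}(U,\succ _{-a})=g(\succ )_{a}(U)-f(\succ )_{a}(U)\geq 0,
\end{equation*}
where $\succ _{a}$ is any preference having $U$ as an upper set. By Lemma 1, the choice of $\succ _{a}$ does not matter. We must show that all gains are zero.

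We first record two consequences of EE. Under $f$, nobody receives a bundle worse than $\mathbf{0}$. Hence
\begin{equation}
G_{a}(U,\succ _{-a})=0\quad \text{if }\mathbf{0}\in U.  \label{e5}
\end{equation}
Next, let $U^{+}=\{x\in X\mid x\geq x'\text{ for some }x'\in U\}$, and let $a$ rank $U$ first and $U^{+}\setminus U$ next. Under $f$ she never receives a bundle in $U^{+}\setminus U$, because she would prefer to discard part of it. Hence
\begin{equation}
G_{a}(U,\succ _{-a})\leq G_{a}(U^{+},\succ _{-a}).  \label{e6}
\end{equation}

A \textbf{weight vector} is a vector $\lambda \in \mathbb{R}_{++}^{O}$ such that $\lambda \cdot x\neq \lambda \cdot x'$ for all distinct $x,x'\in X$. Such vectors are dense in $\mathbb{R}_{++}^{O}$. The \textbf{excess} $e_{a}(\succ )$ of agent $a$ is the expectation of $\lambda \cdot y_{a}$ under $g(\succ )$ minus its expectation under $f(\succ )$. If $x^{1}\succ _{a}\cdots \succ _{a}x^{|X|}$ and $U^{k}=\{x^{1},\ldots ,x^{k}\}$, then summation by parts gives
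\begin{equation}
e_{a}(\succ )=\sum_{k=1}^{|X|-1}G_{a}(U^{k},\succ _{-a})\left( \lambda \cdot x^{k}-\lambda \cdot x^{k+1}\right) .  \label{e7}
\end{equation}

A preference is \textbf{aligned} with $\lambda$ if it orders the bundles that it ranks above $\mathbf{0}$ by decreasing weight. By (\ref{e5}) and (\ref{e7}), an agent with an aligned preference has a nonnegative excess, whatever the others report. Her excess is positive if she has a positive gain on one of her upper sets.

A preference is \textbf{monotone} if it ranks $x$ above $x'$ whenever $x\geq x'$ and $x\neq x'$. If some agent reports a monotone preference, then every efficient pure assignment uses the whole supply $q$. In that case,
\begin{equation}
\sum_{b\in A}e_{b}(\succ )\leq 0.  \label{e8}
\end{equation}

\begin{lemma}
Fix a weight vector $\lambda$, an agent $a$ and a monotone preference $\succ _{a}$. If $e_{a}(\succ _{a},\succ _{-a})\geq 0$ for all $\succ _{-a}$, then $e_{b}(\succ _{a},\succ _{-a})=0$ for all $b\in A$ and all $\succ _{-a}$.
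\end{lemma}

\textbf{Proof of Lemma 5.} Suppose not. Among the profiles at which $a$ reports $\succ _{a}$ and some excess is nonzero, choose one with the largest number of aligned preferences. By (\ref{e8}), some agent $b$ has a negative excess. Then $b\neq a$, and the preference of $b$ is not aligned.

By (\ref{e7}), $G_{b}(U,\succ _{-b})>0$ for some $U$, and $\mathbf{0}\notin U$ by (\ref{e5}). Let $b$ instead rank the bundles of $U$ first, by decreasing weight, then $\mathbf{0}$, and then the rest. This preference is aligned, and her gain on $U$ is unchanged. Her excess is therefore positive. The new profile has a nonzero excess and one more aligned preference, a contradiction. \textbf{Q.E.D.}\newline

Fix an agent $a$. Call a preference \textbf{rigid} if $G_{a}(U,\succ _{-a})=0$ for all its upper sets $U$ and all $\succ _{-a}$. We show that every monotone preference is rigid.

First, take any weight vector, and let $\succ _{a}$ order all bundles by decreasing weight. This preference is monotone and aligned. By Lemma 5, the excess of $a$ is always zero, so $\succ _{a}$ is rigid.

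Second, let $\succ _{a}$ be monotone and rigid, and let a monotone $\succ'_{a}$ be obtained from it by exchanging two adjacent bundles, so that now $x\succ'_{a}x'$. Since $\succ'_{a}$ is monotone, $x_{o}>x'_{o}$ for some $o$. We can therefore choose a new weight vector with $\lambda \cdot x>\lambda \cdot x'$. The only upper set of $\succ'_{a}$ that is not an upper set of $\succ _{a}$ is $U=\{z\in X\mid z\succsim'_{a}x\}$. By (\ref{e7}),
\begin{equation*}
e_{a}(\succ'_{a},\succ _{-a})=G_{a}(U,\succ _{-a})\left( \lambda \cdot x-\lambda \cdot x'\right) \geq 0\quad \text{for all }\succ _{-a}.
\end{equation*}
By Lemma 5, this excess is always zero. Hence $\succ'_{a}$ is rigid.

Any monotone preference can be turned into any other by repeatedly exchanging two adjacent bundles on which the current and the target preference disagree. Neither of two such bundles contains the other, so every intermediate preference is monotone. Thus all monotone preferences are rigid.

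Finally, let $U\subseteq X$. Rank $U^{+}$ first and its complement next, each by decreasing weight. This is a monotone preference with upper set $U^{+}$, so $G_{a}(U^{+},\succ _{-a})=0$. By (\ref{e6}), $G_{a}(U,\succ _{-a})=0$. \textbf{Q.E.D.}\newline

The proof uses EE only to ensure that no single agent can improve her bundle while all others keep theirs. Theorem 3 therefore holds under this weaker condition as well.

We can now describe a mechanism that works for every classification. Fix an order of the categories. \textbf{Category-wise RSD} serves the categories in this order and ranks the members of each category uniformly at random.

\begin{corollary}
In a bundle market, for any categories and any order of them, category-wise RSD is strategy-proof, satisfies EE and ETE, and is not dominated by any strategy-proof mechanism. In particular, RSD is not dominated by any strategy-proof mechanism.
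\end{corollary}

\textbf{Proof.} The mechanism is a fixed lottery over priority lists that is invariant under exchanges within categories. It is thus strategy-proof and satisfies EE and ETE, and Theorem 3 applies. RSD is the case of a single category. \textbf{Q.E.D.}\newline

This mechanism accommodates affirmative action, since no agent ever prefers the bundle of a member of a later category to her own. It is also closely related to the method of Okumura (2025). He runs serial dictatorship with equals in consecutive positions and then shuffles the \emph{bundles} of equals. Category-wise RSD shuffles the \emph{positions} within each category. The two coincide when each category reports a single preference and the categories are served in the same order. By Theorem 2 of Okumura (2025), category-wise RSD is OE at those profiles.

\section{Concluding Remarks}

Okumura (2025) warns that ETE loses its content when agents are classified too finely. Our results show that, in house markets and bundle markets with at least three object types, a classification must be almost entirely of this kind before ETE, OE and strategy-proofness become compatible. A designer who wants ETE to have content must give up one of the other two properties. If she keeps strategy-proofness in a bundle market, then EE already places her mechanism on the efficiency frontier of strategy-proof mechanisms.

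Two restrictions remain. First, under unit demand we prove necessity only for unit capacities. When all capacities are large relative to the categories, many agents share each object, and the argument of Lemma 3 does not apply. We do not know whether the three properties can then be reconciled. Second, Theorem 3 requires that an agent can take the whole supply and can rank bundles in any order. By the result of Erdil (2014), it does not extend to unit demand. It would be useful to know for which limits on individual demand it continues to hold.

\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., Pathak, P.A., Roth, A.E. 2009. Strategy-proofness versus efficiency in matching with indifferences: Redesigning the NYC high school match. American Economic Review 99(5), 1954--1978.

\item Alva, S., Manjunath, V. 2019. Strategy-proof Pareto-improvement. Journal of Economic Theory 181, 121--142.

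\item Aziz, H., Kasajima, Y. 2017. Impossibilities for probabilistic assignment. Social Choice and Welfare 49, 255--275.

\item Basteck, C., Ehlers, L. 2025. On (constrained) efficiency of strategy-proof random assignment. Econometrica 93(2), 569--595.

\item Basteck, C., Ehlers, L. 2026. Strategy-proof and minimally wasteful random assignment. arXiv:2608.27261.

\item Bogomolnaia, A., Moulin, H. 2001. A new solution to the random assignment problem. Journal of Economic Theory 100, 295--328.

\item Budish, E., Cantillon, E. 2012. The multi-unit assignment problem: Theory and evidence from course allocation at Harvard. American Economic Review 102(5), 2237--2271.

\item Chatterji, S., Liu, P. 2020. Random assignments of bundles. Journal of Mathematical Economics 87, 15--30.

\item Erdil, A. 2014. Strategy-proof stochastic assignment. Journal of Economic Theory 151, 146--162.

\item Harless, P., Phan, W. 2022. Efficient mixtures of priority rules for assigning objects. Games and Economic Behavior 132, 73--89.

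\item Heo, E.J., Manjunath, V., Alva, S. 2026. Unambiguous efficiency of random allocations. arXiv:2401.11899.

\item Improving random serial dictatorship through correlated lotteries. 2026. Preprint, arXiv:2612.20677.

\item Kojima, F. 2009. Random assignment of multiple indivisible objects. Mathematical Social Sciences 57, 134--142.

\item Martini, G. 2016. Strategy-proof and fair assignment is wasteful. Games and Economic Behavior 98, 172--179.

\item Nesterov, A.S. 2017. Fairness and efficiency in strategy-proof object allocation mechanisms. Journal of Economic Theory 170, 145--168.

\item Okumura, Y. 2025. Equal treatment of equals and efficiency in probabilistic assignments. arXiv preprint, August 2025, revised 2026.

\item P\'{a}pai, S. 2001. Strategyproof and nonbossy multiple assignments. Journal of Public Economic Theory 3(3), 257--271.

\item Zhang, J. 2023. Strategy-proof allocation with outside option. Games and Economic Behavior 137, 50--67.

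\item Zhou, L. 1990. On a conjecture by Gale about one-sided matching problems. Journal of Economic Theory 52, 123--135.
\end{description}

\end{document}
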